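# Which Quantiles Can a Tree Compute, and How Accurately?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pearl's on-line quantile estimator applies one fixed rule throughout a tree whose leaves hold N independent samples. We consider all deterministic Borel rules that map d real numbers to one, and require convergence to the q-quantile for every distribution in which that quantile is unique. Such a rule exists if and only if q is algebraic and has no other conjugate in (0,1). A continuous one exists if and only if, in addition, q/(1−q) is an algebraic unit. In the unit case we construct, for all large d, a min–max rule whose error exponent is within O(1/d) of the best possible. Here N counts all leaves, and the distribution is bounded with a positive continuous density at the quantile. In the non-unit case, which includes every rational q except 1/2, every consistent rule has mean squared error Ω(1/log N) on some two-point distribution, and this order is attained. For the median and odd d, no consistent rule improves on the median of medians at any distribution or height.

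## 1. INTRODUCTION

Suppose that the q-quantile ζ of an unknown distribution F, where 0 < q < 1, is to be estimated from N independent samples with little storage. Pearl [1] placed the samples at the leaves of a minimax tree, which can be evaluated with O(log N) registers. With branching factor b, its root converges to the quantile given by $(1-q)^b=q$. The limit law is treated further in [2]. Taking a median at every node gives the remedian [3, 4].

Pearl closed by considering arbitrary rank-dependent selection rules, and asked what trees can compute when their nodes may also perform arithmetic. We answer this question for quantile estimation. A node may apply any Borel function to its d inputs, provided that all nodes apply the same function and pass up one number. We retain Pearl's requirement of convergence for arbitrary F, assuming only that its q-quantile is unique.

The answer depends on the odds
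$$r=q/(1-q).$$
Call q **solitary** if it is algebraic and is the only root of its minimal polynomial in (0,1). Equivalently, r is algebraic and has no other positive conjugate. Say that q is of **unit type** if it is solitary and r is an algebraic unit, that is, a root of a monic integer polynomial with constant term ±1. There are three cases.

| q | Examples | Consistent rules | Best mean squared error |
|---|---|---|---|
| not solitary | $1/e$, $(2+\sqrt2)/4$ | none | — |
| solitary, not of unit type | $1/4$, $9/10$ | only discontinuous ones | $\Theta(1/\log N)$ |
| of unit type | $1/2$, $1/\sqrt2$, Pearl's values | min–max formulas suffice | $N^{-1+\Theta(1/\log d)}$, for large d |

The last column is the best order that one rule can achieve on all regular distributions, as defined in Section 2. These have bounded support and may have atoms. Throughout, N counts all leaves, without pruning.

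The closest earlier results concern the polynomial P(x) giving the probability that a monotone Boolean function accepts independent bits of bias x. Unless the function is a single variable, P has at most one fixed point in (0,1) [5, 6]. Brodsky and Pippenger [7, Lemma 5.3] showed that this point is irrational or 1/2. Papadimitriou, Petti and Vempala [8, Lemma 2.6] showed that it is irrational for read-once formulas. We show that the fixed points of monotone functions are exactly the numbers of unit type, and that each occurs with nearly the largest possible slope. To my knowledge, this characterization and the bounds for arbitrary real rules are new.

Sections 2 and 3 show that arithmetic gives no advantage over a randomized choice of order statistic. Section 4 determines the possible q. Section 5 contains the main construction, and Section 6 returns to minimax trees.

## 2. THE TREE QUANTILE ESTIMATOR

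A **rule** is a Borel function $f:\mathbb R^d\to\mathbb R$. We take d ≥ 3, adding unused inputs if necessary. Apply f at every internal node of a d-ary tree of height h whose $N=d^h$ leaves are independent samples from F. Let $V_h$ be the root value and $F_h$ its distribution function. The tree can be evaluated on-line with dh registers.

We say that F has the unique q-quantile ζ if F(t) < q for t < ζ and F(t) > q for t > ζ. The rule is **q-consistent** if $V_h\to\zeta$ in probability for every such F. Such an F is **regular** if it has bounded support and, for some c > 0, $|F(t)-q|\ge c|t-\zeta|$ near ζ. This covers bounded distributions with a positive continuous density at ζ, and finitely supported ones that never take the value q.

Let f be q-consistent. The arguments below use the fact that a node cannot tell at which level it stands.

(i) *One level preserves the quantile.* A tree of height h over $F_1$ has the same root distribution as a tree of height h+1 over F. Hence, if F and $F_1$ both have unique q-quantiles, these coincide. Point masses give $f(a,\dots,a)=a$.

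(ii) *Generic distributions.* Consider the simplex of distributions on a finite set A. As t varies, F(t) and $F_1(t)$ range over finitely many polynomials in the masses. Each is 0 or 1 at every vertex, so none is identically q. The distributions for which neither F nor $F_1$ takes the value q are therefore dense. Call them generic. Step (i) applies to all of them.

(iii) *The rule returns one of its inputs.* Suppose $y=f(v)$ differs from every $v_i$. Choose a finite A containing all $v_i$, with $y\notin A$ and $\min A<y<\max A$. The continuous function
$$F\mapsto\tfrac12\,[F_1(y-)+F_1(y)]$$
is 1 at the vertex min A and 0 at the vertex max A. It therefore equals q at some interior point of the simplex. There $F_1$ has an atom at y, so $F_1(y-)<q<F_1(y)$. These inequalities persist at a nearby generic F. The quantile of $F_1$ is then y, while that of F lies in A. This contradicts (i).

(iv) *The rule preserves each side of q.* We claim that, for all F and t,
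$$F(t)\ge q\ \Rightarrow\ F_1(t)\ge q,\qquad F(t)\le q\ \Rightarrow\ F_1(t)\le q.\tag{1}$$
If F(t) is 0 or 1, then $F_1(t)=F(t)$ by (iii). So let $x=F(t)\in(0,1)$.

Suppose first that F has finite support. If x ≥ q, approximate F by generic distributions on the same support whose value at t exceeds q. Their quantiles are at most t, so (i) and continuity give $F_1(t)\ge q$. The case x ≤ q is symmetric.

In general write $F=x\mu+(1-x)\nu$, with μ concentrated on $(-\infty,t]$ and ν on $(t,\infty)$. Replace μ and ν by the empirical distributions of K independent samples from each. Every resulting mixture satisfies (1). Among d draws from the mixture, some sample is used twice with probability at most $d^2/K$. The averaged law of these draws thus tends in total variation to that of d independent draws from F. Letting K → ∞ proves (1).

We have established the following.

**THEOREM 1.** *A q-consistent rule satisfies $f(v)\in\{v_1,\dots,v_d\}$ for every v, and satisfies (1) for every F and t.*

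Arithmetic could still help in deciding which input to return. The next section bounds what any such decision can achieve.

## 3. ESTIMATION ACCURACY

Let S be binomial with parameters d and x under $E_x$. For $\theta\in[0,1]^{d+1}$ put $P_\theta(x)=E_x\theta_S$. Differentiation gives
$$q(1-q)P_\theta'(q)=E_q[\theta_S\,(S-dq)].\tag{2}$$
Choose an integer k and a vector θ* with $\theta^*_j=0$ for j < k, $\theta^*_j=1$ for j > k, and $\theta^*_k\in[0,1]$, such that $E_q\theta^*_S=q$. Define
$$T_d=P_{\theta^*},\qquad \lambda_d=T_d'(q),\qquad \alpha_d=\frac{\log\lambda_d}{\log d}.$$
The polynomial $T_d$ is increasing on [0,1]. If $P_\theta(q)=q$, then (2) gives
$$q(1-q)\,[\lambda_d-P_\theta'(q)]=E_q[(\theta^*_S-\theta_S)(S-k)].$$
The integrand is nonnegative. For $\theta_j=j/d$ it is not identically zero, because d ≥ 3, and $P_\theta(x)=x$. Hence $\lambda_d>1$.

The Cauchy–Schwarz inequality in (2) gives $\lambda_d<\sqrt d$. By the central limit theorem,
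$$\lambda_d\sim c_q\sqrt d,\qquad c_q=\frac{\varphi(\Phi^{-1}(q))}{\sqrt{q(1-q)}}<1,$$
where φ and Φ are the standard normal density and distribution function. Thus $\alpha_d=\frac12-\Theta(1/\log d)$.

(i) *One level.* Let f be q-consistent, and decompose $F=x\mu+(1-x)\nu$ at t as before. Let $\theta_j$ be the probability that f ≤ t, given that exactly j inputs are at most t. It depends on μ and ν but not on x, and $F_1(t)=P_\theta(x)$. Applying (1) to $q\mu+(1-q)\nu$ gives $P_\theta(q)=q$.

We now use the Neyman–Pearson argument familiar from median-unbiased estimation (compare [9]). Let $\ell(j)=\Pr_x(S=j)/\Pr_q(S=j)$. Then
$$T_d(x)-F_1(t)=E_q[(\theta^*_S-\theta_S)(\ell(S)-\ell(k))].$$
This is nonnegative for x ≥ q and nonpositive for x ≤ q. Together with (1), it places $F_1(t)$ between q and $T_d(F(t))$. The same holds for x = 0 and x = 1, since $T_d(0)=0$ and $T_d(1)=1$. Write $P^{\circ h}$ for the h-th iterate of P. Induction gives
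$$F_h(t)\ \text{ lies between }\ q\ \text{ and }\ T_d^{\circ h}(F(t)).\tag{3}$$

(ii) *Iteration near q.* This step and the next are standard iteration estimates. Let P be a polynomial that is increasing on [0,1], fixes 0, q and 1, and has $\lambda=P'(q)>1$. For some $0<\eta\le\min(q,1-q)/4$,
$$\tfrac12\lambda^h|\delta|\le|P^{\circ h}(q+\delta)-q|\le2\lambda^h|\delta|\qquad\text{whenever }\lambda^h|\delta|\le\eta.\tag{4}$$
Indeed, $P(q+\delta)-q=\lambda\delta(1+O(\delta))$. Inductively, the accumulated factor is $\prod_{j<h}(1+O(\lambda^j|\delta|))=1+O(\eta)$.

Suppose F is Lipschitz near ζ. Apply (3) and (4) with $P=T_d$ and $t=\zeta+c\lambda_d^{-h}$, for a small c > 0. The result is
$$\Pr(V_h-\zeta>cN^{-\alpha_d})\ge(1-q)/2.\tag{5}$$

(iii) *Iteration near the endpoints.* For later use, let P be as in (ii), and suppose that P(x)−x has the sign of x−q on (0,1). If a rule satisfies $F_1=P\circ F$ for every F, it is q-consistent, since the orbits of P on the two sides of q tend to 0 and 1. For regular F we claim
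$$E(V_h-\zeta)^2=O(\lambda^{-2h})\quad\text{if }P'(0)=P'(1)=0,\tag{6}$$
$$E(V_h-\zeta)^2=O(1/h)\quad\text{if }|P(x)-x|\ge c\,x^2(1-x)^2\text{ near 0 and 1}.\tag{7}$$

For 0 < δ ≤ η put $e_h(\delta)=\max\{P^{\circ h}(q-\delta),\,1-P^{\circ h}(q+\delta)\}$. Let $j=\lfloor\log_\lambda(\eta/\delta)\rfloor$ and $\delta_0=\eta/(2\lambda)$. By (4),
$$e_h(\delta)\le e_{h-j}(\delta_0)\qquad(h\ge j).$$
Regularity supplies L and $c'>0$, with $c'L\le\eta$, such that $|V_h-\zeta|\le L$ and $\Pr(|V_h-\zeta|>t)\le2e_h(c't)$ for 0 < t ≤ L.

Under the hypothesis of (6), $e_i(\delta_0)=O(\lambda^{-3i})$. Hence $e_h(\delta)=O(\min\{1,(\lambda^h\delta)^{-3}\})$, and integration against $2t\,dt$ gives (6).

Under the hypothesis of (7), the reciprocal of the distance to the endpoint eventually grows by at least a positive constant at each step. Hence $e_i(\delta_0)=O(1/i)$. For t ≥ 1/h we have j = O(log h), so the tail probability is O(1/h). This gives (7).

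Equations (3) and (5) give the following lower bound.

**THEOREM 2.** *Every q-consistent rule with d inputs satisfies (3) for all F, t and h. If F has a unique q-quantile ζ and is Lipschitz near it, then*
$$E(V_h-\zeta)^2=\Omega(N^{-2\alpha_d}).$$

For q = 1/2 and odd d, the function $T_d^{\circ h}\circ F$ is the distribution function of the remedian. By (3), the remedian minimizes both tail probabilities of the error among all 1/2-consistent rules. It does so at every height and for every F with a unique median.

## 4. THE QUANTILES THAT CAN BE ESTIMATED

Let f be q-consistent. By Theorem 1 it maps $\{0,1\}^d$ into {0,1}. Give each leaf the value 0 with probability x, and 1 otherwise. Then $\Pr(V_h=0)=P^{\circ h}(x)$, where
$$P(x)=\sum_{j=0}^d a_jx^j(1-x)^{d-j}\tag{8}$$
and $a_j$ counts the inputs with j zeros on which f vanishes. In particular, $a_0=0$ and $a_d=1$.

(i) *The number q is solitary.* By (1), P fixes q and maps each of [0,q] and [q,1] into itself. By consistency, its orbits tend to 0 for x < q and to 1 for x > q. So P has no other fixed point in (0,1), and
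$$P(x)<x\ \text{ on }(0,q),\qquad P(x)>x\ \text{ on }(q,1).\tag{9}$$
The nonzero integer polynomial P(x)−x vanishes at q, and therefore at every conjugate of q. Hence q is solitary.

(ii) *Either r is a unit or convergence is slow.* The numbers $P'(0)=a_1$ and $P'(1)=d-a_{d-1}$ are nonnegative integers. By (9), each is 0 or 1. Substituting x = z/(1+z) gives
$$(1+z)^d\,[P(x)-x]=\sum_{j=1}^{d-1}\left[a_j-\binom{d-1}{j-1}\right]z^j.$$
The coefficient of z is P′(0)−1, and that of $z^{d-1}$ is 1−P′(1). If both derivatives vanish, division by z leaves a monic integer polynomial with constant term −1 and root r. Then r is a unit.

If r is not a unit, one of the derivatives is therefore 1. Suppose P′(0) = 1; the other case is symmetric. Then $1/P(x)\le1/x+C$ for small x > 0. For such x the quantile is ζ = 1, and
$$E(V_h-\zeta)^2=P^{\circ h}(x)\ge\frac1{1/x+Ch}=\Omega(1/\log N).$$

(iii) *Continuity forces r to be a unit.* Let f be continuous. Fix all inputs but one in {0,1}, and let the remaining input t run from 0 to 1. The output is continuous and lies in {0,t,1}, so if it starts at 1 it stays at 1. Thus f is monotone on $\{0,1\}^d$.

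If $a_1\ge1$, a zero in one particular position forces f = 0. Then P(x) ≥ x everywhere, contrary to (9). So P′(0) = 0, and symmetrically P′(1) = 0. By (ii), r is a unit.

(iv) *A polynomial for each solitary q.* Conversely, let q be solitary. Let M be the minimal polynomial of r over the integers, of degree m and with positive leading coefficient. On [0,∞), M(z) has the sign of z−r. For small ε > 0 and large d, define integers $a_j$ by
$$Q(z)=\sum_{i=0}^{d-m-4}\left\lceil\varepsilon\binom{d-m-4}{i}\right\rceil z^{i+2},\qquad \sum_ja_jz^j=z(1+z)^{d-1}+M(z)Q(z).$$
Put $\theta_j=a_j/\binom dj$. The product MQ has terms only in degrees 2 through d−2, so $\theta_0=0$ and $\theta_d=1$.

We check that θ increases. The term $z(1+z)^{d-1}$ contributes j/d to $\theta_j$. Without the ceilings, MQ would contribute ε times a fixed linear combination of the numbers
$$\binom{d-m-4}{j-l}\Big/\binom dj=\frac{(j)_l\,(d-j)_{m+4-l}}{(d)_{m+4}},\qquad2\le l\le m+2,$$
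where $(a)_l$ is a falling factorial. Each of these changes by O(1/d) when j increases by one. The ceilings change $a_j$ by O(1), and only for 2 ≤ j ≤ d−2, so they change $\theta_j$ by $O(d^{-2})$. Consequently
$$\theta_{j+1}-\theta_j\ge(1-C\varepsilon)/d-O(d^{-2}),$$
with constants depending only on M. This is positive for ε = 1/(2C) and large d.

The polynomial $P=P_\theta$ is therefore increasing, and
$$P(x)-x=\Big[(1-x)^mM\big(\tfrac x{1-x}\big)\Big]\Big[(1-x)^{d-m}Q\big(\tfrac x{1-x}\big)\Big].$$
The first factor has the sign of x−q on [0,1], with a simple zero at q. The second is at least $\varepsilon x^2(1-x)^2$. So P′(q) > 1, and all the hypotheses on P in (7) hold.

(v) *A rule with this polynomial.* The rule must also work when there are ties. Suppose the input has distinct values $u_1<\dots<u_l$ with multiplicities $n_1,\dots,n_l$. Put $s_0=0$ and $s_i=n_1+\dots+n_i$. This multiset has $K=d!/\prod n_i!$ arrangements. Since K is divisible by $\binom d{s_i}$, each $K\theta_{s_i}$ is an integer.

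Number the arrangements lexicographically. Return $u_i$ on those numbered $K\theta_{s_{i-1}}+1$ through $K\theta_{s_i}$. This rule uses only comparisons. Given the multiset, all arrangements are equally likely. So if j of its elements are at most t, the output is at most t with conditional probability $\theta_j$. Hence $F_1=P\circ F$ for every F, and (7) applies.

Steps (i)–(v) prove the next theorem.

**THEOREM 3.** *A q-consistent rule exists if and only if q is solitary. In that case some q-consistent comparison rule has mean squared error O(1/log N) for every regular F. If q is not of unit type, every q-consistent rule is discontinuous and has mean squared error Ω(1/log N) for some regular F on {0,1}.*

For the lower quartile one may apply (v) with d = 7 and $(a_j)=(0,1,5,16,25,18,6,1)$. This gives $P(x)=x+x^2(1-x)^2(4x-1)$. No consistent rule, with any number of inputs, has a better worst-case order of error.

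## 5. A MIN–MAX RULE OF NEARLY OPTIMAL ACCURACY

Let q be of unit type and let d be large. Constants in this section depend only on q. For a Boolean function G, let $P_G(x)$ be its acceptance probability on independent bits of bias x. We seek a monotone G on d bits with $P_G(q)=q$ exactly and with $P_G'(q)$ close to $\lambda_d$.

The difficulty is that $P_G$ must then fix every conjugate of q as well. We start from a threshold function that ignores O(log d) bits, and use those bits to make an exact correction.

Let M be the monic minimal polynomial of r, with roots $r_1=r,r_2,\dots,r_m$. We have M(0) = ±1 and $r^{-1}\in\mathbb Z[r]$. Put $q_i=r_i/(1+r_i)$. Since q is solitary,
$$\Lambda_i=|q_i|+|1-q_i|=\frac{1+|r_i|}{|1+r_i|}>1\qquad(i\ge2).$$
Let ρ = max(q,1−q) and set
$$s=\left\lceil\frac{4\log d}{\log(1/\rho)}\right\rceil,\qquad n=d-2s,\qquad u=\lceil K\log d\rceil,\qquad n'=n-u.$$
The constant K is chosen in step (ii).

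(i) *A monotone function with a free term.* Split the input into $y\in\{0,1\}^{2s}$, regarded as a set, and $w\in\{0,1\}^n$. Since $\binom{2s}s\ge2^s\ge d^4$, we can choose distinct s-element sets $U_0,\dots,U_n,D_0,\dots,D_n$. Given monotone functions $g,H_0,\dots,H_n$ of w, define
$$G(y,\cdot)=\begin{cases}1&\text{if }y\supsetneq U_j\text{ for some }j,\\ g\vee H_j&\text{if }y=U_j,\\ g\wedge H_j&\text{if }y=D_j,\\ 0&\text{if }y\subsetneq D_j\text{ for some }j,\\ g&\text{otherwise.}\end{cases}$$

This function is monotone in w. To check monotonicity in y, let $y\subsetneq y'$. If y contains some $U_j$, then $G(y',\cdot)=1$. If y′ is contained in some $D_j$, then $G(y,\cdot)=0$. In all other cases $G(y,\cdot)\le g\le G(y',\cdot)$. Also,
$$\Pr_q(G\ne g)\le2(n+1)\rho^s\le2d^{-3}.\tag{10}$$

Let $H_j$ accept all strings of weight greater than j, none of weight less than j, and exactly $b_j$ of weight j. These are slice functions in the sense of Berkowitz [10]. Any integers $0\le b_j\le\binom nj$ are allowed. The sum $\sum_jH_j(w)$ equals the weight of w, plus 1 if w is one of the chosen strings.

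Let $G_0$ be the function obtained with every $H_j$ replaced by 0. It also satisfies (10). The identity $(g\vee H)+(g\wedge H)=g+H$ gives
$$P_G(x)=P_{G_0}(x)+x^s(1-x)^s\Big[nx+\sum_{j=0}^nb_jx^j(1-x)^{n-j}\Big].$$
Thus $P_G(q)=q$ is equivalent to
$$\sum_{j=0}^nb_jr^j=(1+r)^n\xi,\qquad\text{where}\quad\xi=\frac{q-P_{G_0}(q)}{q^s(1-q)^s}-nq.\tag{11}$$
Monotonicity imposes no relation among the $b_j$. Moreover,
$$(1+r)^n\xi=r^{-s}(1+r)^d\,[q-P_{G_0}(q)]-nr(1+r)^{n-1}\in\mathbb Z[r].\tag{12}$$

(ii) *The choice of g.* Let g depend only on the first n′ bits of w. List their $2^{n'}$ values in order of decreasing weight, and let g accept an initial segment of the list. Every such g is monotone.

By (10) and $q^s(1-q)^s\le d^{-8}$, the empty segment gives ξ > 1 and the full list gives ξ < 0. Adding one string changes ξ by at most $\rho^{n'}[q(1-q)]^{-s}$, which tends to zero. We can therefore fix g so that
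$$1/4\le\xi\le3/4.$$

Let $\xi_i$ be obtained from the formula for ξ by replacing q with $q_i$. The function $G_0$ depends on at most d−u bits, so $|P_{G_0}(q_i)|\le\Lambda_i^{d-u}$. Since s = O(log d), it follows that $|\xi_i-\xi|\le d^C\Lambda_i^{n-u}$, with C independent of K. Choose K so that $\Lambda_i^u\ge d^{C+2}$ for all i ≥ 2. Then
$$|\xi_i-\xi|\le\Lambda_i^n/n^2\qquad(i\ge2).\tag{13}$$

(iii) *A real solution of (11) and its conjugates.* It remains to realize ξ as the probability of an event in n tosses of a q-coin. The unit and conjugate conditions are known to arise in such problems from the work of Akin, Dougherty, Mauldin and Yingst on Bernoulli measures [11, 12]. We need control of n and give a direct argument.

Let $L_1,\dots,L_m$ be the Lagrange polynomials for the nodes $r_1,\dots,r_m$. Let $k_i$ be the least index j maximizing $\binom nj|r_i|^j$. Then
$$\binom n{k_i}|r_i|^{k_i}\ge\frac{(1+|r_i|)^n}{n+1},\qquad\frac{k_i}n\to\frac{|r_i|}{1+|r_i|}\in(0,1).\tag{14}$$
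Define
$$B(z)=\xi(1+z)^n+\sum_{i=2}^m(\xi_i-\xi)(1+r_i)^n\,(z/r_i)^{k_i}L_i(z).$$
This polynomial has degree at most n. Its coefficients $\beta_j$ are real, because complex conjugate roots contribute complex conjugate terms. It satisfies
$$B(r_i)=(1+r_i)^n\xi_i\qquad(1\le i\le m).\tag{15}$$

The i-th correction involves only the degrees $k_i,\dots,k_i+m-1$. By (13) and (14), its coefficients are $O(1/n)\binom n{k_i}$. The binomial coefficients in these degrees are within constant factors of one another. Hence $\beta_j=(\xi+O(1/n))\binom nj$, and so
$$\frac15\binom nj\le\beta_j\le\frac45\binom nj\qquad(0\le j\le n).\tag{16}$$

(iv) *Rounding.* Adding a multiple of M to B preserves (15). First subtract $\beta_nz^{n-m}M(z)$, which makes the top coefficient zero. Then, for j = 0,…,n−m−1 in turn, add a multiple of $z^jM(z)$ that rounds the current coefficient of $z^j$ down to an integer. This does not disturb lower coefficients or the top one. Because M(0) = ±1, every multiplier has absolute value less than 1.

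Call the resulting coefficients $b_j$. We have $b_0=b_n=0$. Each $b_j$ differs from $\beta_j$ by at most the sum of the absolute values of the coefficients of M. Since $\binom nj\ge n$ for 0 < j < n, (16) gives $0\le b_j\le\binom nj$ for all j.

The coefficients $b_{n-m},\dots,b_{n-1}$ were not rounded, but they are integers too. By (15),
$$\sum_{l=0}^{m-1}b_{n-m+l}\,r_i^l=r_i^{m-n}\Big[(1+r_i)^n\xi_i-\sum_{j<n-m}b_jr_i^j\Big]\qquad(1\le i\le m).$$
By (12) and $r^{-1}\in\mathbb Z[r]$, the right side equals $R(r_i)$ for a single integer polynomial R of degree less than m. Two polynomials of degree less than m that agree at m points coincide. So all $b_j$ are integers, (11) holds, and $P_G(q)=q$.

(v) *The slope.* Let $Z_j$ be the centered sum of j bits of bias q. Let k′ be a weight such that g = 1 above k′ and g = 0 below it, and put $c=k'-n'q$. Formula (2) holds with a Boolean function in place of $\theta_S$. It gives
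$$q(1-q)P_g'(q)=E(Z_{n'}-c)_++cP_g(q),\qquad q(1-q)\lambda_d\le E(Z_d-c)_++cq.$$
By (10), $c\,[P_g(q)-q]=O(d^{-2})$ and $P_G'(q)-P_g'(q)=O(d^{-2})$.

Adding one centered bit to $Z_j$ leaves the conditional mean of $(Z_j-c)_+$ unchanged unless $|Z_j-c|<1$. That event has probability $O(j^{-1/2})$, and on it the change is at most 1. Summing over the d−n′ = O(log d) added bits, we obtain
$$P_G'(q)\ge\lambda_d-O(d^{-1/2}\log d).\tag{17}$$

(vi) *The rule.* Identify bit strings with subsets of {1,…,d} and put
$$f(v)=\min_{I:\,G(I)=1}\ \max_{i\in I}v_i.$$
Then f(v) ≤ t exactly when G accepts $\{i:v_i\le t\}$. Hence $F_1=P_G\circ F$ for every F.

We use the Moore–Shannon inequality [5, 6]: if a nonconstant monotone G is not a single variable, then
$$x(1-x)P_G'(x)>P_G(x)\,[1-P_G(x)]\qquad(0<x<1).$$
By (17) it applies to our G. Every interior fixed point therefore has slope greater than 1, so q is the only one and (9) holds. The monotonicity argument of Section 4(iii) gives $P_G'(0)=P_G'(1)=0$. Thus f is q-consistent and satisfies (6) with $\lambda=P_G'(q)$. Finally, (17) and $\lambda_d=\Theta(\sqrt d)$ give $\log\lambda/\log d\ge\alpha_d-O(1/d)$.

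Together with Theorem 3, this proves the main result.

**THEOREM 4.** *A continuous q-consistent rule exists if and only if q is of unit type. For such q and every sufficiently large d, some q-consistent min–max formula in d inputs satisfies*
$$E(V_h-\zeta)^2=O(N^{-2\alpha}),\qquad\alpha\ge\alpha_d-O(1/d),$$
*for every regular F.*

By Theorem 2, no q-consistent rule with d inputs achieves an exponent above $\alpha_d$, even on the uniform distribution.

Step (vi) also turns any monotone function with an interior fixed point, other than a single variable, into a continuous consistent rule. We therefore obtain a purely Boolean statement.

**COROLLARY.** *A number q ∈ (0,1) satisfies $P_G(q)=q$ for some monotone Boolean function G other than a single variable if and only if q/(1−q) is an algebraic unit with no other positive conjugate.*

## 6. COMPARISONS BETWEEN THE MINIMAX AND THE GENERAL TREE METHODS

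The formulas of Section 5 use their inputs more than once. A minimax tree built by repeating one finite pattern corresponds to a read-once formula, and can reach far fewer quantiles.

Suppose a read-once min–max formula is q-consistent. Its polynomial P is built from copies of x by the operations AB and 1−(1−A)(1−B). It has degree at least 2 and leading coefficient ±1, as noted in [8]. So q is an algebraic integer. By Theorem 4, so are 1/q = 1+1/r and 1/(1−q) = 1+r.

For complex z put $\omega(z)=\min(|z|,|1-z|)$. If ω(A), ω(B) ≥ τ, then either operation yields a value with $\omega\ge\tau^2-1$. This exceeds τ when $\tau>(1+\sqrt5)/2$. Hence no z with $\omega(z)>(1+\sqrt5)/2$ is fixed by P. There are only finitely many algebraic integers of given degree whose conjugates obey a given bound. We conclude:

**THEOREM 5.** *If a read-once min–max formula is q-consistent, then q and 1−q are algebraic units, and every conjugate z of q satisfies $\min(|z|,|1-z|)\le(1+\sqrt5)/2$. Only finitely many such q have any given degree.*

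The minimal polynomial of such a q is monic and takes the values 1 and −1, in some order, at 0 and 1. In degree at most 2 this leaves $x^2-3x+1$ and $x^2+x-1$. These belong to Pearl's binary tree and its dual, and both attain the bound of Theorem 5. By contrast, Theorem 4 supplies infinitely many quadratic quantiles, one for each equation $r^2=ar+1$ with a a positive integer.

Two of the restrictions survive if convergence is required only for continuous F. A rank-dependent rule then has $F_1=P\circ F$, with P increasing and with rational coefficients. Convergence on the uniform distribution makes q the only interior fixed point of P, so q must be solitary. A min–max formula has the same polynomial for all F, so for it q must be of unit type. The logarithmic lower bound of Theorem 3 uses ties, and is not claimed for continuous F.

All the restrictions on q concern one fixed deterministic rule that passes up one number. With a suitably biased coin at each node, a choice between two adjacent order statistics realizes $T_d$ for any q; compare the random constructions in [8]. Estimators outside the tree model, such as stochastic approximation [13], are also unaffected. It remains open which numbers allowed by Theorem 5 actually occur for minimax trees, and which quantiles become available to min–max rules that pass up two numbers.
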